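\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mo}{\mathcal{M}_1}
\newcommand{\Err}{\mathrm{Err}^{\mathrm a}}
\newcommand{\ks}{\operatorname{kersize}^{\mathrm a}}
\newcommand{\copt}{c_{\mathrm{opt}}^{\mathrm a}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Stability of decoders that attain the kernel size]{On the stability of decoders that attain the kernel size: a fourth-root law for inverse problems with Gaussian noise}
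\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average kernel size of an inverse problem determines its smallest average reconstruction error up to a factor of two, but the general theory only supplies measurable decoders. We determine, up to a power of $\log m$, how much stability can be guaranteed at this accuracy when $m$ measurements carry additive white Gaussian noise of standard deviation $\sigma$. Let the model class have diameter at most $D$, let the kernel size of order $p<\infty$ be at most $\kappa\le D$, and put $\ell=\log(eD/\kappa)$. In a finite-dimensional normed space, for every forward map and prior, some decoder with error at most $2\kappa$ has Lipschitz constant $O\big((D/\sigma)(\ell(m+\ell))^{1/4}\big)$. In proper geodesic spaces the same holds for set-valued decoders with error $10\kappa$. Our main result is a lower bound that matches this up to a power of $\log m$, for fixed $p$ and small $\kappa/D$. It holds for set-valued decoders, a finite model class and a linear forward map with one-dimensional kernel. For large $m$ we also construct such problems with superpolynomially small relative kernel size, on which every decoder with Lipschitz constant at most $(D/\sigma)m^{1/4}/(\log m)^C$ is asymptotically no better than the zero decoder.
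\end{abstract}

\maketitle

\section{Introduction}

A reconstruction method in computational imaging is expected to be accurate, and also to be insensitive to small perturbations of its input. We study how these two demands interact in the model
\begin{equation}\label{eq:model}
\text{recover } x\in\Mo \text{ from } y=G(x)+e\in\R^m,\qquad x\sim\nu,\quad e\sim N(0,\sigma^2I_m).
\end{equation}
Here $\Mo$ is a compact class of signals, $\nu$ is a prior on it, and the forward map $G$ may be non-linear and non-injective.

Gottschling, Campodonico, Antun and Hansen \cite{GCAH} describe the attainable accuracy of very general inverse problems by the \emph{average kernel size}. This is the $L^p$ mean of the distance between two signals drawn independently given the same measurement. They prove that the least average error of a possibly set-valued decoder satisfies
\begin{equation}\label{eq:source}
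\tfrac12\ks(p)\le\copt(p)\le\ks(p),
\end{equation}
and that a measurable decoder attains it. In \cite[\S 6]{GCAH} they ask when optimal decoders can be chosen to be continuous, or can be approximated by continuous ones.

For \eqref{eq:model} in a normed space, continuity alone costs little: the posterior mean is smooth, and by Jensen's inequality its error is at most the kernel size. Its derivative can, however, be arbitrarily large. This leads to the quantitative form of the question.

\medskip
\begin{center}
\emph{For which $L$ is the upper bound in \eqref{eq:source} attained, up to a constant, by an $L$-Lipschitz decoder?}
\end{center}
\medskip

\noindent If $\Mo$ has diameter at most $D$, the natural unit for $L$ is $D/\sigma$. We show that a further factor of about $m^{1/4}$ is always sufficient and sometimes necessary. Let $p<\infty$, let $\ks(p)\le\kappa\le D$, and put $\ell=\log(eD/\kappa)$. Our contributions are as follows.

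\begin{enumerate}[label=(\Roman*)]
\item \emph{Measurability can be upgraded to a Lipschitz bound that does not depend on the forward map.} In finite-dimensional normed spaces, error $2\kappa$ is attained with $L\le 2(D/\sigma)(\ell(m+\ell))^{1/4}$. In proper geodesic spaces, set-valued decoders achieve this with other absolute constants (Theorem \ref{thm:upper}).
\item \emph{This upgrade is the best possible, up to a power of $\log m$.} For fixed $p$, every $m$ and every sufficiently small $\kappa/D$, we construct a linear problem with one-dimensional kernel that requires such a Lipschitz constant, even for set-valued decoders (Theorem \ref{thm:lower}).
\item \emph{Below the threshold, the kernel size may say nothing about stable decoders.} For fixed $p$ and large $m$ there are linear problems with kernel size at most $De^{-\log^2m}$ on which all decoders with $L\le (D/\sigma)m^{1/4}/(\log m)^C$ have error at least $(1-o(1))D/2$. The zero decoder has error at most $D/2$ on these problems (Theorem \ref{thm:fail}).
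\end{enumerate}

\begin{remark}[The method]
The upper bound is an application of Gaussian smoothing, and the main work lies in (II) and (III). There, one unmeasured bit of the signal is encoded in the measured coordinates. The encoding is a tower of about $\log\log m$ random codes, each operating at the edge of decodability. The tower makes the posterior probability of the bit change appreciably when the noise is replaced by a copy with correlation $1-m^{-1/2+o(1)}$. A function with Lipschitz constant well below $m^{1/4}$ cannot follow these changes.
\end{remark}

\section{Preliminaries}

\subsection{The forward map, the prior and the noise}
We work in the following special case of the average-case setting of \cite[\S 3.2]{GCAH}.

\begin{assumption}\label{a:main}
Closed bounded subsets of the metric space $(\X,d)$ are compact, that is, $\X$ is proper. The set $\Mo\subset\X$ is compact with diameter at most $D$, where $D>0$. The prior $\nu$ is a Borel probability measure on $\Mo$, and $G\colon\Mo\to\R^m$ is Borel. The noise $e\sim N(0,\sigma^2I_m)$, with $\sigma>0$, is independent of $x\sim\nu$.
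\end{assumption}

Throughout, $1\le p<\infty$, logarithms are natural, and $|\cdot|$ is the Euclidean norm. The posterior $\nu^y$ is the probability measure proportional to $\exp(-|y-G(x)|^2/2\sigma^2)\,\nu(dx)$. With $y=G(x)+e$, the average kernel size is
\[
\ks(p)=\Big(\EE\int d(x,x')^p\,d\nu^y(x')\Big)^{1/p}.
\]

\subsection{Stable set-valued decoders}
A \emph{decoder} is a map $\varphi\colon\R^m\rightrightarrows\X$ with non-empty bounded values. With $d^H$ denoting the Hausdorff distance, set
\[
\Lip(\varphi)=\sup_{y\ne y'}\frac{d^H(\varphi(y),\varphi(y'))}{|y-y'|},\qquad
\Err(\varphi,p)=\Big(\EE\sup_{z\in\varphi(y)}d(x,z)^p\Big)^{1/p}.
\]
The constant $\copt(p)$ is the infimum of the error over all decoders for which the integrand is measurable. These include all Lipschitz decoders. For $0<\delta\le1$ we abbreviate
\[
\Lambda(m,\delta)=\big(\ell(m+\ell)\big)^{1/4},\qquad\text{where }\ell=\log(e/\delta).
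\]

\section{Main results}

We first state how much stability can always be obtained, and then show that essentially no more can be guaranteed. All proofs are in \S\ref{sec:proofs}.

\subsection{Stable decoders at the accuracy of the kernel size}

\begin{theorem}[Upper stability bound]\label{thm:upper}
Let Assumption \ref{a:main} hold, let $0<\kappa\le D$, and suppose that $\ks(p)\le\kappa$.
\begin{enumerate}[label=(\roman*)]
\item If $\X$ is a finite-dimensional normed space and $0<\varepsilon\le1$, then some single-valued decoder satisfies
\[
\Err(\varphi,p)\le(1+\varepsilon)\kappa,\qquad \Lip(\varphi)\le\frac{2}{\sqrt\varepsilon}\,\frac D\sigma\,\Lambda(m,\kappa/D).
\]
\item If $\X$ is a geodesic space, then some compact-valued decoder satisfies
\[
\Err(\varphi,p)\le10\kappa,\qquad \Lip(\varphi)\le11\,\frac D\sigma\,\Lambda(m,\kappa/D).
\]
\end{enumerate}
\end{theorem}

\subsection{Lower bounds on the Lipschitz constant}
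The examples will all be of the following simple form.

\begin{definition}[Projection problem]
A problem satisfying Assumption \ref{a:main} is a \emph{projection problem} with parameters $(m,D,\sigma)$ if $\X$ is Euclidean $\R^{m+1}$, the set $\Mo$ is a finite subset of $\{|x|\le D/2\}$, and $G$ is a positive multiple of the projection onto the first $m$ coordinates.
\end{definition}

\begin{theorem}[Lower stability bound]\label{thm:lower}
For all $p\in[1,\infty)$ and $B\ge1$ there is $c=c(p,B)>0$ with the following property. For all $m\ge1$, all $D,\sigma>0$ and all $0<\kappa\le cD$, there is a projection problem with parameters $(m,D,\sigma)$ and $\ks(p)\le\kappa$ on which every decoder with $\Err(\varphi,p)\le B\kappa$ satisfies
\[
\Lip(\varphi)\ge\frac{c}{\log^{25}(2m)}\,\frac D\sigma\,\Lambda(m,\kappa/D).
\]
\end{theorem}

Thus Theorem \ref{thm:upper} has the right dependence on $m$ and on $\kappa$ simultaneously, up to the logarithmic factor. The next theorem shows that at a slightly smaller Lipschitz constant the loss of accuracy can be total.

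\begin{theorem}[Failure of all stable decoders]\label{thm:fail}
There is an absolute constant $C$ with the following property. For every $p\in[1,\infty)$, all $m\ge m_0(p)$ and all $D,\sigma>0$, there is a projection problem with parameters $(m,D,\sigma)$ and $\ks(p)\le De^{-\log^2m}$ on which every decoder satisfies
\[
\Lip(\varphi)\le\frac D\sigma\,\frac{m^{1/4}}{(\log m)^C}
\quad\Longrightarrow\quad
\Err(\varphi,p)\ge\Big(1-\frac1{\log m}\Big)\frac D2 .
\]
\end{theorem}

On the same problem, Theorem \ref{thm:upper} provides a decoder with error at most $2De^{-\log^2m}$ and Lipschitz constant $O\big((D/\sigma)m^{1/4}\sqrt{\log m}\big)$. A polylogarithmic change in the permitted Lipschitz constant therefore separates almost exact recovery from asymptotically no recovery.

\section{Examples}

\subsection*{Example 1: The smoothed posterior mean}
Let $\X$ be Euclidean, let $p=2$, and suppose that the kernel size is positive. The posterior mean $\Psi$ takes values in the convex hull of $\Mo$ and has error $\copt(2)=\ks(2)/\sqrt2$. Apply Proposition \ref{prop:smooth} below to the point masses at $\Psi(y)$, with $\varepsilon=2/5$ and $\kappa=\copt(2)$. This gives a decoder $\varphi(y)=\EE\,\Psi(y+\sigma\sqrt\tau Z)$, with $Z$ standard Gaussian, such that
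\[
\Err(\varphi,2)\le\ks(2),\qquad \Lip(\varphi)\le2\,\frac D\sigma\,\Lambda\big(m,\copt(2)/D\big).
\]
In this case the upper bound in \eqref{eq:source} is attained without an extra factor.

\subsection*{Example 2: Multiplicative noise}
Let $y=G(x)\odot e$, where $G$ has positive entries and the $\log e_i$ are independent $N(0,\sigma^2)$ variables. Give the measurements the metric $|\log y-\log y'|$, with logarithms taken entrywise. Then $y\mapsto\log y$ is an isometry that transforms the problem into \eqref{eq:model}. Theorem \ref{thm:upper} carries over, and so do the lower bounds, with the projections replaced by their entrywise exponentials.

\subsection*{Example 3: Two signals do not reveal the dependence on $m$}
Let $\nu$ be uniform on two points of a normed space at distance $D$, and let their noiseless measurements be at distance $2a\sigma$. The posterior mean is an affine image of a hyperbolic tangent and has Lipschitz constant $aD/(2\sigma)$. By \eqref{eq:overlap} below, $\ks(p)^p\le D^pe^{-a^2/2}$. The kernel size is thus attained with
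\[
L\le\frac D\sigma\Big(\frac p2\log\frac{D}{\ks(p)}\Big)^{1/2},
\]
regardless of the number of measurements.

\section{Relation to previous work}

\textbf{Kernel sizes:} The framework and the bounds \eqref{eq:source} are from \cite{GCAH}. Finite-sample versions are developed in \cite{GIGS}, and versions for regression and classification in metric spaces in \cite{GGC}. As noted in \cite{GIGS}, the lower kernel size bound applies automatically to Lipschitz decoders. Our results concern the upper bound, which does not pass to a subclass of decoders.

\textbf{Accuracy and stability:} Trade-offs between the two are established in \cite{GAHA,CAH} and related to hallucinations in \cite{GAHA,IGHG}. The Lipschitz lower bound in \cite[Theorem 3.1]{GAHA} compares two distant signals with nearby measurements. A lower bound for decoders of high perceptual quality is given in \cite{OME}. Worst-case approximation with Lipschitz encoders and decoders is studied in \cite{CDPW}. We do not know of an earlier result that identifies the dependence on $m$ of the stability available at near-optimal average error.

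\textbf{Gaussian smoothing:} Convolution with a Gaussian is the standard way to certify robustness \cite{CRK,Salman}. We combine it with a change of measure by H\"older's inequality, as is usual for R\'enyi divergences \cite{Mironov}. The exponent $1/4$ is also that of the largest Gaussian perimeter of a convex set, found by Ball \cite{Ball} and Nazarov \cite{Nazarov}. Those theorems concern one set and one Gaussian measure. A lower bound for decoders needs two Gaussian mixtures that are easy to tell apart, but not by any stable rule.

\textbf{Noise sensitivity and coding:} Noise sensitivity was introduced in \cite{BKS}, and its relation to gradients goes back to the semigroup arguments in \cite{Ledoux}. The shape of our tower is borrowed from Mossel and O'Donnell \cite{MO}, who compose majorities of rapidly varying arity to obtain nearly maximally sensitive monotone Boolean functions. Here each majority has to be realised by a Bayesian posterior. For this we use random codes, analysed through the information density as in channel coding \cite{Shannon} and resolvability \cite{HV}. The final step of Theorem \ref{thm:fail} treats a stable decoder as the eavesdropper on a degraded channel \cite{Wyner}. It uses the parity and repetition scheme of \cite{SV}, with the quadratic measure of distinguishability used in \cite{BDRV}.

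\section{Discussion and Outlook}

The upper and lower bounds differ by a power of $\log m$. We have not optimised this power or the constants, and we do not know whether a logarithmic loss is necessary. The examples are obtained by a probabilistic argument, and their priors are discrete. They also have a large signal-to-noise ratio $\|G\|D/\sigma$. Some growth of this ratio is unavoidable, since for linear $G$ on Euclidean space the posterior mean has Jacobian $\sigma^{-2}\operatorname{Cov}(x\mid y)G^{\top}$, whose norm is at most $\|G\|D^2/(4\sigma^2)$.

The results describe the worst case over problems. They show that a small average kernel size does not by itself certify that a stable method can be accurate. Better guarantees than Theorem \ref{thm:upper}, beyond logarithmic factors, must use further information about the prior or the forward map. It would be interesting to find the corresponding exponents for log-concave priors, and for Poisson or bounded noise.

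\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
We begin by smoothing an arbitrary randomised decoder.

\begin{proposition}\label{prop:smooth}
Let Assumption \ref{a:main} hold, let $0<\kappa\le D$ and $0<\varepsilon\le1$, and let $K\supset\Mo$ be compact with diameter at most $D$. Let $(Q_y)_{y\in\R^m}$ be a Borel family of probability measures on $K$ with $\EE\int d(x,x')^p\,dQ_y(x')\le\kappa^p$. Put $\Lambda=\Lambda(m,\kappa/D)$, $\tau=\varepsilon/(8\Lambda^2)$ and $\bar Q_y=\EE\,Q_{y+\sigma\sqrt\tau Z}$, where $Z\sim N(0,I_m)$. Then
\begin{equation}\label{eq:smootherr}
\EE\int d(x,x')^p\,d\bar Q_y(x')\le(1+\varepsilon)^p\kappa^p .
\end{equation}
Moreover, if $f\colon K\to\R$ is Borel and $\sup f-\inf f\le D$, then $y\mapsto\int f\,d\bar Q_y$ is Lipschitz with constant $L_0=2D\Lambda/(\sigma\sqrt{\pi\varepsilon})$.
\end{proposition}

\begin{proof}
The total variation distance between $N(y,\sigma^2\tau I_m)$ and $N(y',\sigma^2\tau I_m)$ is at most $|y-y'|/(\sigma\sqrt{2\pi\tau})$. This gives the Lipschitz bound.

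Put $R(x,z)=\int d(x,x')^p\,dQ_{G(x)+\sigma z}(x')$, so that $0\le R\le D^p$ and $\EE R(x,Z)\le\kappa^p$. Let $W$ be the density of $N(0,(1+\tau)I_m)$ with respect to $N(0,I_m)$. The left side of \eqref{eq:smootherr} equals $\EE[R(x,Z)W(Z)]$. For $\alpha>1$, H\"older's inequality bounds this by
\[
\|W\|_\alpha\,\kappa^p(D/\kappa)^{p/\alpha}.
\]
Take $\alpha=4\ell/\varepsilon$, where $\ell=\log(eD/\kappa)$. Then $(D/\kappa)^{1/\alpha}\le e^{\varepsilon/4}$ and $\alpha\tau\le1/2$. A Gaussian integral gives
\[
\log\EE W^\alpha=-\frac m2\Big[(\alpha-1)\log(1+\tau)+\log\big(1-(\alpha-1)\tau\big)\Big]\le\frac{m\alpha^2\tau^2}{2},
\]
by the inequalities $\log(1+\tau)\ge\tau-\tau^2/2$ and $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$. Hence $\log\|W\|_\alpha\le m\alpha\tau^2/2\le\varepsilon/32$. Since $e^{\varepsilon/4+\varepsilon/32}\le1+\varepsilon$, this proves \eqref{eq:smootherr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
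Apply Proposition \ref{prop:smooth} with $K=\Mo$ and $Q_y=\nu^y$. For (i), let $\varphi(y)$ be the mean of $\bar Q_y$. The error bound follows from \eqref{eq:smootherr} and Jensen's inequality. Testing against real linear functionals of norm one gives $\Lip(\varphi)\le L_0$.

For (ii), take $\varepsilon=1$ and define
\[
h_y(z)=\int d(z,x')\,d\bar Q_y(x'),\qquad a_y=\min_{z\in\X}h_y(z),\qquad
\Gamma_y(v)=\min_{z\in\X}\big[d(v,z)+3h_y(z)\big].
\]
The minima exist because $\X$ is proper. Let $\varphi(y)=\{v:\Gamma_y(v)\le6a_y\}$. This set is closed and contains any minimiser $z_0$ of $h_y$. We shall use the inequality $d(z,z')\le h_y(z)+h_y(z')$.

If $z$ attains $\Gamma_y(v)$, then $h_y(z)\le2a_y$. Otherwise we would have
\[
d(v,z_0)+3a_y\le d(v,z)+h_y(z)+4a_y<d(v,z)+3h_y(z).
\]
Suppose now that $\Gamma_y(v)=6a_y+\delta$ with $\delta>0$. Then $d(v,z)\ge\delta$, and the point at distance $\delta$ from $v$ on a geodesic towards $z$ belongs to $\varphi(y)$. Thus, for every $v$,
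\[
\operatorname{dist}(v,\varphi(y))\le(\Gamma_y(v)-6a_y)_+ .
\]
Each function $y\mapsto h_y(z)$ is $L_0$-Lipschitz, so $y\mapsto\Gamma_y(v)-6a_y$ is $9L_0$-Lipschitz. It follows that $\Lip(\varphi)\le9L_0\le11D\Lambda/\sigma$.

Finally, if $v\in\varphi(y)$ and $z$ attains $\Gamma_y(v)$, then
\[
d(x,v)\le h_y(x)+h_y(z)+d(z,v)\le h_y(x)+6a_y-2h_y(z)\le5h_y(x).
\]
So $\varphi(y)$ is bounded, hence compact. By \eqref{eq:smootherr} and Jensen's inequality, $\Err(\varphi,p)\le10\kappa$.
\end{proof}

\subsection{Preliminaries on encodings of a bit}

Let $H$ be uniform on $\{-1,1\}$. Suppose that an observation $Y$ has density $f_h$, with respect to a fixed measure, given $H=h$. The posterior probability of the label $h$ is $q_h=f_h/(f_++f_-)$, and the posterior mean is $b=q_+-q_-$. Define
\[
\rho=q_{-H}(Y)=\frac{1-Hb(Y)}2,\qquad \beta=\EE\,b(Y)^2,\qquad
\omega=\int\min(f_+,f_-),\qquad \zeta=\int\sqrt{f_+f_-}.
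\]
So $\rho$ is the posterior probability of the wrong label. We call $\omega$ the \emph{overlap} and $\zeta$ the \emph{affinity}. We have
\[
\EE\rho=2\,\EE[q_+(Y)q_-(Y)]=\int\frac{f_+f_-}{f_++f_-},\qquad \zeta=\EE\sqrt{1-b(Y)^2},
\]
and $\zeta^2\le\omega(2-\omega)$ by the Cauchy--Schwarz inequality. Consequently
\begin{equation}\label{eq:overlap}
\frac\omega2\le\EE\rho\le\omega\le\zeta,\qquad
1-\beta\le\zeta\le1-\frac\beta2,\qquad
1-\omega\le\sqrt{2(1-\zeta)}.
\end{equation}
When observations are independent given $H$, their joint affinity is the product of their affinities. Their joint overlap is at least the product of their overlaps.

\begin{definition}
An \emph{encoding in $\R^n$} is a pair $(\nu_+,\nu_-)$ of finitely supported probability measures on $\R^n$. Its observation is $Y=U+Z$, where $U\sim\nu_H$ and $Z\sim N(0,I_n)$ is independent of $(H,U)$. With an independent copy $\tilde Z$ of $Z$, put
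\[
Z_t=e^{-t}Z+\sqrt{1-e^{-2t}}\,\tilde Z,\qquad Y_t=U+Z_t\qquad(t\ge0).
\]
For $\psi=\psi(H,U,Z)$ write $\psi_t=\psi(H,U,Z_t)$. The \emph{sensitivity} of the encoding is $s(t)=\EE(\rho-\rho_t)^2$.
\end{definition}

Appending zero coordinates to $U$ changes none of the quantities above. An encoding in $\R^n$ can therefore be regarded as one in any higher dimension.

Let $T_t\psi=\EE[\psi_t\mid H,U,Z]$ be the Ornstein--Uhlenbeck operator in the variable $Z$, acting on square integrable functions of $(H,U,Z)$. It is self-adjoint and multiplies the Hermite component $\psi^{(j)}$ of degree $j$ by $e^{-jt}$. If $\psi$ is Lipschitz in $Z$, then $\EE|\nabla_Z\psi|^2=\sum_jj\|\psi^{(j)}\|_2^2$; see \cite[Ch.~11]{OD}. Hence
\begin{align}
\|T_t\psi\|_2^2&\le\EE[\psi\psi_t]=\|\psi\|_2^2-\tfrac12\EE(\psi-\psi_t)^2,\label{eq:ou1}\\
\|\psi-T_t\psi\|_2^2&\le\tfrac12\EE(\psi-\psi_t)^2\le t\,\EE|\nabla_Z\psi|^2.\label{eq:ou2}
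\end{align}
Moreover, $s(t)=2\sum_j(1-e^{-jt})\|\rho^{(j)}\|_2^2$ is non-decreasing and concave, so
\begin{equation}\label{eq:concave}
s(\theta t)\ge\theta s(t)\qquad(0\le\theta\le1).
\end{equation}

The next lemma turns encodings into inverse problems.

\begin{lemma}\label{lem:transfer}
Consider an encoding in $\R^m$, and let $D,\sigma>0$ and $0<\eta\le1/4$. There is a projection problem with parameters $(m,D,\sigma)$ such that
\[
\ks(p)\le D\big(\eta+(\EE\rho)^{1/p}\big),
\]
and such that for every Lipschitz decoder $\varphi$ there is a function $g\colon\R^m\to\R$ with
\[
\Lip(g)\le\frac{3\sigma}D\Lip(\varphi),\qquad \Err(\varphi,p)\ge(1-\eta)\frac D2\,\|g(Y)-H\|_p .
\]
\end{lemma}

\begin{proof}
Choose $R>0$ with $|U|\le R$. Let $\nu$ be the law of $x=\frac D2\big(\eta U/R,(1-\eta)H\big)$, let $\Mo$ be its support, and let $G(x)=\frac{2R\sigma}{\eta D}(x_1,\dots,x_m)$. Then $|x|\le D/2$ and $y=\sigma Y$.

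Two independent posterior draws $x,x'$, with labels $H,H'$, satisfy $|x-x'|\le\eta D+D\mathbf 1_{H\ne H'}$. Since $\PP(H\ne H')=\EE\rho$, the bound on the kernel size follows. The function
\[
g(v)=\frac{2}{(1-\eta)D}\,\sup\{z_{m+1}:z\in\varphi(\sigma v)\}
\]
has the two remaining properties.
\end{proof}

\subsection{Construction of sensitive encodings}

The following lemma is the key step. With $k$ of order $1/s(t)$, it replaces the sensitivity by a constant multiple of its square root.

\begin{lemma}[Amplification]\label{lem:amp}
Fix $t>0$ and an integer $k\ge1$. If some encoding in $\R^n$ has $s(t)\ge2^{12}/k$, then some encoding in $\R^{kn}$ has sensitivity at least $2^{-36}/\sqrt k$ at the same $t$.
\end{lemma}

\begin{proof}
Let $(C_j,Y_j,Y_j')$, $1\le j\le k$, be independent copies of $(H,Y,Y_t)$. Write $C$, $\mathbf Y$ and $\mathbf Y'$ for the corresponding $k$-tuples. For $c\in\{-1,1\}^k$ and $\mathbf y\in(\R^n)^k$ put
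\[
\lambda(c,\mathbf y)=\prod_{j=1}^k2q_{c_j}(y_j),\qquad S=\log\lambda(C,\mathbf Y),\qquad S'=\log\lambda(C,\mathbf Y').
\]
Then $2^{-k}\lambda(\cdot,\mathbf y)$ is the law of $C$ given $\mathbf Y=\mathbf y$. In particular, $\lambda(c,\mathbf y)$ has mean one when $\mathbf y$ is fixed and $c$ is uniform. Define also
\[
\Theta=2^{-k}\sum_c\lambda(c,\mathbf Y)\,\mathbf 1\{\lambda(c,\mathbf Y)\le e^S\}.
\]

\emph{Step 1: an event of constant probability.} We claim that
\[
\mathcal G=\big\{S'-S\ge18,\ \ \Theta\ge\tfrac1{64},\ \ e^S\ge\tfrac1{64},\ \ |S-\EE S|\le12\sqrt k\big\}
\]
has probability at least $1/64$.

Put $\rho_j=q_{-C_j}(Y_j)$ and $\rho_j'=q_{-C_j}(Y_j')$. Then $S'-S=\sum_j\xi_j$, where $\xi_j=\log(1-\rho_j')-\log(1-\rho_j)$. These variables are independent, and they are symmetric because $(Z,Z_t)$ is exchangeable. Also,
\[
\sum_j\xi_j^2\ge V:=\sum_j(\rho_j-\rho_j')^2.
\]
We have $\EE V=ks(t)\ge2^{12}$ and $\Var V\le\EE V$. By Chebyshev's inequality, $V\ge2^{11}$ with probability at least $1-2^{-10}$.

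Given the moduli $|\xi_j|$, the sum $S'-S$ is a Rademacher sum with second moment $v=\sum_j\xi_j^2$ and fourth moment at most $3v^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt v/2$ with probability at least $3/32$. Since $\sqrt{2^{11}}/2>18$, we obtain $\PP(S'-S\ge18)\ge1/16$.

Each of the other three conditions fails with probability at most $1/64$. First, $\Theta$ is the conditional distribution function of $e^S$ given $\mathbf Y$, evaluated at $e^S$. Hence $\PP(\Theta<1/64)\le1/64$. Second,
\[
\PP\big(e^S<\tfrac1{64}\mid\mathbf Y\big)=2^{-k}\sum_c\lambda(c,\mathbf Y)\,\mathbf 1\{\lambda(c,\mathbf Y)<\tfrac1{64}\}\le\tfrac1{64}.
\]
Third, $q\log^2q\le1$ on $(0,1]$, so $\Var S\le k\,\EE\sum_hq_h(Y)\log^2q_h(Y)\le2k$. Chebyshev's inequality gives $\PP(|S-\EE S|>12\sqrt k)\le1/72$. This proves the claim.

\emph{Step 2: the size of the code.} On $\mathcal G$, the integer $\lceil S/\log2\rceil+10$ is positive and takes at most $24\sqrt k/\log2+2\le64\sqrt k$ values. So there is a deterministic integer $M$, a power of two, such that
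\[
\mathcal G_M=\mathcal G\cap\{2^{10}e^S\le M<2^{11}e^S\}\qquad\text{satisfies}\qquad\PP(\mathcal G_M)\ge2^{-12}/\sqrt k .
\]

\emph{Step 3: the code.} Choose $2M$ independent uniform words $c^{h,i}\in\{-1,1\}^k$, for $h=\pm1$ and $1\le i\le M$. Define an encoding in $\R^{kn}$ by
\[
\hat\nu_h=\frac1M\sum_{i=1}^M\ \bigotimes_{j=1}^k\nu_{c^{h,i}_j}.
\]
Its posterior probabilities are
\[
\hat q_h(\mathbf y)=\frac{N_h(\mathbf y)}{N_+(\mathbf y)+N_-(\mathbf y)},\qquad N_h(\mathbf y)=\sum_{i=1}^M\lambda(c^{h,i},\mathbf y).
\]
We bound its sensitivity on average over the words. Draw the label $\hat H$ and a uniform index $I$, independently of the words, and use $c^{\hat H,I}$ to generate the observations. This word and the two observations, at times $0$ and $t$, have the joint law of $(C,\mathbf Y,\mathbf Y')$, and we identify them with it. Conditionally on $(\hat H,I,C,\mathbf Y,\mathbf Y')$, the other $2M-1$ words are still independent and uniform.

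On $\mathcal G_M$, each of the following inequalities fails with conditional probability at most $1/4$:
\begin{equation}\label{eq:three}
N_{\hat H}(\mathbf Y)\le8M,\qquad N_{-\hat H}(\mathbf Y')\le4M,\qquad N_{-\hat H}(\mathbf Y)\ge M/128 .
\end{equation}
For the first two this is Markov's inequality, because the conditional means are $e^S+M-1\le2M$ and $M$. For the third, retain only the terms of $N_{-\hat H}(\mathbf Y)$ that are at most $e^S$. Their sum has conditional mean $M\Theta\ge M/64$ and conditional variance at most $M\Theta e^S$. It is less than half its mean with probability at most $4e^S/(M\Theta)\le1/4$.

If $\mathcal G_M$ and \eqref{eq:three} both hold, then $N_{\hat H}(\mathbf Y')\ge e^{S'}$ gives
\[
\hat q_{-\hat H}(\mathbf Y')\le4Me^{-S'}\le2^{13}e^{-18}\le2^{-12},
\qquad\text{whereas}\qquad \hat q_{-\hat H}(\mathbf Y)\ge\frac1{1025}.
\]
These two numbers differ by at least $2^{-11}$. The average sensitivity is therefore at least $2^{-22}\cdot\frac14\cdot2^{-12}/\sqrt k$, and some choice of the words attains this bound.
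\end{proof}

\begin{proposition}[Sensitive encodings]\label{prop:sensitive}
There are absolute constants $s_*\in(0,1/4)$ and $C_0$ such that, for every $n\ge1$, some encoding in $\R^n$ satisfies
\[
s(t_n)\ge s_*,\qquad\text{where }t_n=C_0\,n^{-1/2}\log^{49}(2n).
\]
Every such encoding also satisfies
\begin{equation}\label{eq:params}
\|T_{t_n}b(Y)\|_2^2\le\beta-2s_*,\qquad\beta\ge2s_*,\qquad s_*/2\le\omega\le\zeta\le1-s_* .
\end{equation}
\end{proposition}

\begin{proof}
Begin with the encoding $U=H$ in $\R$. Here $\rho=(1+e^{2+2HZ})^{-1}$ is a non-constant function of $Z$ for each value of $H$. The Hermite expansion gives $s(t)\ge c_0t$ for $0<t\le1$, with an absolute constant $c_0\in(0,1)$.

Fix $t\in(0,1]$. Suppose that an encoding has $s(t)\ge2^{-84-a}$ for an integer $a\ge1$. Lemma \ref{lem:amp} with $k=2^{96+a}$ multiplies the dimension by $k$ and yields sensitivity at least $2^{-84-\lceil a/2\rceil}$.

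Start from the one-dimensional encoding with $a=\lceil\log_2(2/(c_0t))\rceil$, and apply this step $J=\lceil\log_2a\rceil$ times. The final sensitivity is at least $2^{-85}$. The final dimension is
\[
\prod_{j=0}^{J-1}2^{96+\lceil a/2^j\rceil}\le2^{97J+2a}\le(2a)^{97}4^a\le C_1t^{-2}\log^{97}(2/t),
\]
with $C_1$ absolute. If $C_0$ is large enough and $t=t_n\le1$, this is at most $n$. If $t_n>1$, the one-dimensional encoding already has $s(t_n)\ge c_0$. So we can take $s_*=\min(c_0,2^{-85})$.

The first inequality in \eqref{eq:params} is \eqref{eq:ou1}, since $\EE(b(Y)-b(Y_t))^2=4s(t)$. It implies the second. The rest follows from \eqref{eq:overlap} and $s(t)\le2\EE\rho^2\le2\EE\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that decorrelation of $\rho$ forces accurate functions to be steep.

\begin{lemma}\label{lem:energy}
Consider an encoding and an $L$-Lipschitz real function $g$. Put $P=\EE\rho$ and $\alpha=\PP(|g(Y)-H|>1/2)$. Then, for every $t>0$,
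\[
\frac P2\le\sqrt{\alpha\,\EE[\rho\rho_t]}+2L\sqrt{t\alpha P}.
\]
\end{lemma}

\begin{proof}
Let $F_h(y)=\min\{1,(2|g(y)-h|-1)_+\}$ and $\psi=F_H(Y)$. At every point, one of $|g-1|$ and $|g+1|$ is at least one. Thus $F_++F_-\ge1$, and
\[
\EE[\psi\rho]=\EE\big[(F_+(Y)+F_-(Y))\,q_+(Y)q_-(Y)\big]\ge P/2 .
\]
Each $F_h$ is $2L$-Lipschitz, and its gradient vanishes almost everywhere on its zero set. Hence $\|\psi\|_2^2\le\alpha$ and $\EE|\nabla_Z\psi|^2\le4L^2\alpha$. Now write
\[
\EE[\psi\rho]=\EE[\psi\,T_t\rho]+\EE[(\psi-T_t\psi)\rho].
\]
The result follows from the Cauchy--Schwarz inequality, \eqref{eq:ou1}, \eqref{eq:ou2} and $\|\rho\|_2^2\le P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\eta=\kappa/(2D)$, $P_0=\eta^p$, $u=\log(1/P_0)$ and $B_1=(12B)^p$. By choosing $c(p,B)$ small, we may assume that $\eta\le1/4$ and that $u$ exceeds any given constant depending on $p$ and $B$. In this proof, the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and $B$.

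It suffices to find an encoding in $\R^m$ with $\EE\rho\le P_0$ such that every $L$-Lipschitz $g$ satisfies
\begin{equation}\label{eq:goal}
\PP(|g(Y)-H|>1/2)\le B_1P_0\quad\Longrightarrow\quad L\gtrsim\frac{(u(m+u))^{1/4}}{\log^{25}(2m)}.
\end{equation}
Indeed, Lemma \ref{lem:transfer} then gives a projection problem with kernel size at most $\kappa$. A Lipschitz decoder with error at most $B\kappa$ yields a function with $\|g(Y)-H\|_p\le6B\eta$. By Markov's inequality, this function satisfies the premise of \eqref{eq:goal}. Since $u\ge\frac12\log(eD/\kappa)$, the theorem follows.

Put $r_0=\lceil u/(2s_*)\rceil$. We distinguish two cases.

\emph{Case $2r_0\le m$.} Let $n=\lfloor m/(2r_0)\rfloor$, so that $n\asymp m/u$. Take the encoding in $\R^n$ from Proposition \ref{prop:sensitive}, with its quantities $f_\pm,\rho,\omega,\zeta$. For $r\ge1$, form a new encoding from $2r$ conditionally independent blocks. The first $r$ blocks encode $H$ and the others encode $-H$. Its overlap $\omega_r$ satisfies
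\[
\omega^2\omega_{r-1}\le\omega_r\le\zeta^{2r},\qquad\omega_0=1.
\]
Choose the least $r$ with $\omega_r\le P_0$. By \eqref{eq:params}, $r\le r_0$ and $r\asymp u$. In particular, the new encoding fits in $\R^m$. Let $\hat\rho$ be its posterior probability of the wrong label, and put $P=\EE\hat\rho$. By \eqref{eq:overlap} and the minimality of $r$,
\begin{equation}\label{eq:PP0}
\omega^2P_0/2\le P\le P_0 .
\end{equation}

We next compare $P$ with $\zeta^{2r}$. Let $V_1,\dots,V_{2r}$ be independent with density $\sqrt{f_+f_-}/\zeta$. Put $\gamma=\log(f_+/f_-)$, $\Sigma=\sum_{j\le r}\gamma(V_j)$ and $\Sigma'=\sum_{j>r}\gamma(V_j)$. The integral formula for $\EE\hat\rho$ becomes
\[
P=\zeta^{2r}\,\EE\frac1{2\cosh((\Sigma-\Sigma')/2)}.
\]
We have $\sqrt{f_+f_-}=(f_++f_-)/(2\cosh(\gamma/2))$, and the function $v^2/\cosh(v/2)$ is bounded. Hence $\EE\gamma(V_1)^2\lesssim1/\zeta\lesssim1$. By Chebyshev's inequality, $\Sigma$ lies with probability at least $1/2$ in a union of $O(\sqrt r)$ disjoint unit intervals. As $\Sigma'$ is an independent copy of $\Sigma$, the Cauchy--Schwarz inequality gives $\PP(|\Sigma-\Sigma'|\le1)\gtrsim r^{-1/2}$. Therefore
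\begin{equation}\label{eq:Plower}
P\gtrsim\zeta^{2r}r^{-1/2}.
\end{equation}

Now put $\theta=4\log r/(s_*r)$ and $t=\theta t_n$. Since $u$ is large, $0<\theta\le1$. For a single block, let $\chi=(\rho/(1-\rho))^{1/4}$, so that $\EE\chi^2=\zeta$. The derivative of $v\mapsto(v/(1-v))^{1/4}$ is at least $1/2$ on $(0,1)$. By \eqref{eq:concave},
\[
\EE[\chi\chi_t]=\zeta-\tfrac12\EE(\chi-\chi_t)^2\le\zeta-\tfrac18s(t)\le\zeta\big(1-\tfrac18\theta s_*\big).
\]
The odds $\hat\rho/(1-\hat\rho)$ equal the product of the odds $\rho/(1-\rho)$ over the blocks. Since $\hat\rho\le(\hat\rho/(1-\hat\rho))^{1/4}$, it follows that $\hat\rho$ is at most the product of the variables $\chi$ over the blocks. Let $A_h$ be the conditional mean of $\chi\chi_t$ in a block with label $h$. Exactly $r$ blocks have each label, so
\begin{equation}\label{eq:decor}
\EE[\hat\rho\hat\rho_t]\le(A_+A_-)^r\le\Big(\frac{A_++A_-}2\Big)^{2r}\le\zeta^{2r}e^{-r\theta s_*/4}=\frac{\zeta^{2r}}r\lesssim\frac P{\sqrt r},
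\end{equation}
where the last step is \eqref{eq:Plower}.

Suppose that $g$ satisfies the premise of \eqref{eq:goal}. By \eqref{eq:PP0}, we have $\alpha\lesssim P$ in Lemma \ref{lem:energy}. Dividing that lemma by $P$ and using \eqref{eq:decor}, we obtain
\[
1\lesssim r^{-1/4}+L\sqrt t .
\]
For large $u$, the first term can be absorbed. Since $r\le m$, $r\asymp u$ and $n\asymp m/u$,
\[
L^2\gtrsim\frac1{\theta t_n}\gtrsim\frac{r\sqrt n}{\log^{50}(2m)}\gtrsim\frac{\sqrt{mu}}{\log^{50}(2m)}.
\]
In the present case $u\le m$, so this proves \eqref{eq:goal}.

\emph{Case $2r_0>m$.} Now $m\lesssim u$, and it is enough to show that $L\gtrsim\sqrt u$. Let $\Phi$ be the standard normal distribution function. Choose $a>0$ with $2\Phi(-a)=P_0$, so that $a\asymp\sqrt u$. The encoding $U=(aH,0,\dots,0)$ has overlap $P_0$, and hence $\EE\rho\le P_0$.

Put $\delta=\min\{a,1/(2L)\}$ and fix $y_2,\dots,y_m$. If $g(0,y_2,\dots,y_m)\le0$, then $|g-1|>1/2$ for $0\le y_1<\delta$. Otherwise $|g+1|>1/2$ for $-\delta<y_1\le0$. Consequently
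\[
\PP(|g(Y)-H|>1/2)\ge\tfrac12\big(\Phi(\delta-a)-\Phi(-a)\big)\ge\tfrac14P_0\big(e^{a\delta/2}-1\big),
\]
because $\Phi(\delta-a)\ge e^{a\delta-\delta^2/2}\Phi(-a)$. The premise of \eqref{eq:goal} thus forces $a\delta\le2\log(1+4B_1)$. For large $u$ this excludes $\delta=a$, and so $L\gtrsim a\gtrsim\sqrt u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

The observation of a sensitive encoding can be degraded in a way that destroys a fixed fraction of $\beta$, while Lipschitz functions barely register the change.

\begin{lemma}\label{lem:degrade}
Take an encoding in $\R^n$ as in Proposition \ref{prop:sensitive}. There is a random vector $Y^*$ in $\R^n$, defined jointly with $(H,Y)$, such that
\[
\beta^*:=\EE\big(\EE[H\mid Y^*]^2\big)\le(1-2s_*)\beta .
\]
Moreover, for every $L$-Lipschitz $g\colon\R^n\to\R$ and $h=\pm1$,
\[
\EE\big[|g(Y)-g(Y^*)|\bigm|H=h\big]\le2L\sqrt{t_n}.
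\]
\end{lemma}

\begin{proof}
Write $t=t_n$. Given $(H,Y)$, draw $Y^*$ from the conditional law of $Y_t$ given $Y$ alone. Then $(Y,Y^*)$ has the same law as $(Y,Y_t)$, and $H$ and $Y^*$ are independent given $Y$. Thus $\EE[H\mid Y^*]=\EE[b(Y)\mid Y^*]$. By Jensen's inequality and \eqref{eq:params},
\[
\beta^*=\big\|\EE[b(Y)\mid Y_t]\big\|_2^2\le\big\|\EE[b(Y)\mid H,U,Z_t]\big\|_2^2=\|T_tb(Y)\|_2^2\le\beta-2s_*\le(1-2s_*)\beta .
\]
By \eqref{eq:ou2}, $\EE(g(Y)-g(Y^*))^2=\EE(g(Y)-g(Y_t))^2\le2tL^2$. Conditioning on $H=h$ at most doubles this bound. The Cauchy--Schwarz inequality gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Let $m$ be large and put $w=\lceil(4/s_*)\log\log m\rceil$. There is an absolute constant $C_2$ such that
\[
3w(2s_*)^{-w}\log^3m\le(\log m)^{C_2}.
\]
Let $n=\lfloor m/(\log m)^{C_2}\rfloor$ and take the encoding in $\R^n$ from Proposition \ref{prop:sensitive}. Put $r=\lceil2\beta^{-w}\log^3m\rceil$. Since $\beta\ge2s_*$, we have $rw\le(\log m)^{C_2}$.

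We encode $H$ in an array of $r$ rows with $w$ blocks each. Given $H$, choose the labels $(H_{i1},\dots,H_{iw})$ of row $i$ uniformly among the sign vectors with product $H$, independently for different rows. Given all labels, draw the pairs $(Y_{ij},Y_{ij}^*)$ independently, each from the law of $(Y,Y^*)$ in Lemma \ref{lem:degrade} conditioned on its label $H_{ij}$. The array $\mathbf Y=(Y_{ij})$ is the observation of an encoding in $\R^{rwn}$. We pad it to $\R^m$, and append the same pure-noise coordinates to $\mathbf Y^*=(Y^*_{ij})$.

\emph{The true observation determines the bit.} Without conditioning on $H$, the labels within a row are independent and uniform. Hence the posterior mean of $H$ given row $i$ of $\mathbf Y$ is $\prod_jb(Y_{ij})$, whose second moment is $\beta^w$. By \eqref{eq:overlap} and multiplicativity of the affinity, the posterior probability $\hat\rho$ of the wrong label given $\mathbf Y$ satisfies
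\begin{equation}\label{eq:bob}
\EE\hat\rho\le(1-\beta^w/2)^r\le e^{-\log^3m}.
\end{equation}

\emph{The degraded observation hides the bit.} The same computation shows that the affinity $\zeta^*$ of $\mathbf Y^*$ is at least $(1-(\beta^*)^w)^r$. Therefore
\[
1-\zeta^*\le r(\beta^*)^w\le3(1-2s_*)^w\log^3m\le3(\log m)^{-5}.
\]
By \eqref{eq:overlap}, its overlap satisfies $\omega^*\ge1-(\log m)^{-2}$ for large $m$. Since $|v-1|+|v+1|\ge2$ for real $v$, every Borel $g\colon\R^m\to\R$ satisfies
\begin{equation}\label{eq:eve}
\EE|g(\mathbf Y^*)-H|\ge\omega^*\ge1-(\log m)^{-2}.
\end{equation}

\emph{Stable functions behave alike on the two observations.} Let $g$ be $L$-Lipschitz. Replace the blocks $Y_{ij}$ by $Y_{ij}^*$ one at a time. At each step, condition on all labels and on all other coordinates, and apply Lemma \ref{lem:degrade} to the remaining block. This gives
\begin{equation}\label{eq:hybrid}
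\EE|g(\mathbf Y)-g(\mathbf Y^*)|\le2rwL\sqrt{t_n}\le L\,m^{-1/4}(\log m)^{C_3}
\end{equation}
for large $m$, with $C_3$ absolute.

Finally, apply Lemma \ref{lem:transfer} with $\eta=e^{-\log^3m}$. By \eqref{eq:bob}, the resulting projection problem satisfies
\[
\ks(p)\le2De^{-(\log^3m)/p}\le De^{-\log^2m}\qquad(m\ge m_0(p)).
\]
Put $C=C_3+2$ and suppose that $\Lip(\varphi)\le(D/\sigma)m^{1/4}/(\log m)^C$. The associated function $g$ has Lipschitz constant at most $3m^{1/4}/(\log m)^C$. By \eqref{eq:eve} and \eqref{eq:hybrid},
\[
\Err(\varphi,p)\ge(1-\eta)\frac D2\,\EE|g(\mathbf Y)-H|\ge(1-\eta)\Big(1-\frac4{\log^2m}\Big)\frac D2\ge\Big(1-\frac1{\log m}\Big)\frac D2
\]
for large $m$.
\end{proof}

\end{document}
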